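# When Periodic Sampling Is Exactly Optimal for Batch State Estimation: High Rates, Reversible Systems, and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when to measure a continuous-time linear time-invariant system, given one noisy sensor and a fixed average measurement rate. We prove that every controllable and observable system, stable or not and of any dimension, has a finite rate above which periodic sampling is exactly optimal in the long run for the log-determinant of the batch error covariance. Above this rate, no schedule of $N$ measurements improves on periodic sampling by more than $O(\log N)$. The threshold depends on the system and the sensor noise, and we do not compute its value. We prove the corresponding result for the integrated square error, for stable systems with a nondegenerate output spectrum and schedules with boundedly many measurements per mean period. For stable time-reversible systems, the log-determinant result holds at every rate. Under the same conditions, round robin attains the optimal long-run cost when identical independent targets share one sensor. The rate condition cannot be dropped in general: in dimension $n$, periodic sampling can lose a factor arbitrarily close to $\sqrt n$ in information.

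## I. Introduction

Tracking, navigation and monitoring systems usually read their sensors at equally spaced times. Bandwidth and energy mainly limit how many measurements can be taken, so the same budget could be spent on bursts, staggered pairs or random times. Three features make it hard to tell whether this would help:

- the estimation error couples all measurement times through a determinant or a matrix inverse;
- the error is not, in general, a convex function of these times;
- periodic sampling causes aliasing, for which irregular sampling is a standard remedy.

Tzoumas, Jadbabaie and Pappas [1] study sensor scheduling for the log-determinant of the batch error covariance. They show that this metric is supermodular and obtain a $1/2$-approximation. Their goal is a scheduler with the accuracy of batch optimization and the cost of Kalman filtering. We ask when the optimum requires no search at all.

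*Question 1: Given the average measurement rate, when is periodic sampling the best schedule for batch state estimation?*

*Literature review on sensor scheduling.* The timing of measurements has been studied since Kushner [2]. Infinite-horizon optima can be approximated by periodic schedules [3], but that result does not identify the repeating pattern. Fast switching approaches the value of a convex relaxation [4], which concerns the limit of infinite switching rate. The exact results closest to ours concern scalar states or noiseless full-state measurements. They include scalar Kalman filters [5], the noiselessly observed Ornstein–Uhlenbeck process [6], and sampled state feedback [7]. For general covariance kernels, the classical design theory [8] gives asymptotic optimality as the sampling density grows.

*Literature review on optimal point configurations.* Equally spaced points minimize many pair energies [9], [10], and they give optimal quadrature rules for periodic Sobolev classes [11]. We use the positivity method of [9], [10] and a classical band-limited interpolation formula [12]. These tools do not apply directly, because the batch error is not a sum over pairs.

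*Contributions.*

1. For every controllable and observable system, periodic sampling attains the optimal long-run log-determinant at all sufficiently high rates (Theorem 1). The sensor may be vector-valued, and the competing schedules are arbitrary.
2. The same holds for the integrated square error if the system is stable, its output spectrum is nondegenerate, and the competing schedules have bounded local density (Theorem 2).
3. For stable time-reversible systems, the log-determinant result holds at every rate (Theorem 3).
4. In these regimes, round robin solves the problem of [1] for identical independent targets, up to a logarithmic additive term (Corollary 1).
5. Without a rate condition, periodic sampling can lose a factor approaching $\sqrt n$ (Theorem 4).

*Technical contributions.* An expansion in the sampling period cannot prove exact optimality on its own, because its remainder may exceed the advantage over a nearly periodic competitor. We introduce a defect $D$ that vanishes for periodic sampling and bound every remainder by a small multiple of $D$. Concavity removes the low frequencies, which contain all the resonances of the system. What remains is a pair energy that grows at least linearly in $D$, together with smaller many-body terms.

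Section II formulates the problem, Section III states the results, and Section IV lists open questions. The proofs are in the appendices.

## II. Problem Formulation

*System Model.* We consider
$$\dot x(t)=Ax(t)+Fw(t),\qquad x(t)\in\mathbb R^n,\quad t\ge0, \tag{1}$$
where $w$ is white noise of unit intensity. Known inputs do not affect the estimation error and are omitted.

*Measurement Model.* A measurement at time $t_j$ returns $Cx(t_j)+v_j\in\mathbb R^d$, where $v_j$ has covariance $R\succ0$.

**Assumption 1.** The pair $(A,F)$ is controllable and $(A,C)$ is observable. The initial state has positive definite covariance, and $x(0),w,v_1,v_2,\dots$ are uncorrelated.

We use minimum variance linear estimators, so only second moments matter. Define
$$H(\omega)=(i\omega I-A)^{-1}F,\qquad S(\omega)=CH(\omega)H(\omega)^*C^\top .$$
Let $p\ge1$ be the smallest integer with $CA^{p-1}F\ne0$.

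*Scheduling Model.* Fix a mean period $h>0$ and put $T=Nh$. A schedule is any $\mathbf t=(t_1,\dots,t_N)\in[0,T]^N$, with repetitions allowed. The periodic schedule is $\mathbf t^{\rm per}=(h,2h,\dots,Nh)$.

Let $\hat x$ be the estimator that uses all $N$ measurements. We consider the metrics
$$\mathcal I(\mathbf t)=\log\det\Big(I+(I\otimes R^{-1})\operatorname{Cov}\big(Cx(t_1),\dots,Cx(t_N)\big)\Big),$$
$$\mathcal E(\mathbf t)=\int_0^T\mathbb E\|x(u)-\hat x(u)\|^2\,du .$$

**Problem 1 (Measurement timing for batch state estimation).** *Choose $\mathbf t$ to maximize $\mathcal I(\mathbf t)$, or to minimize $\mathcal E(\mathbf t)$.*

**Remark 1.** Let $x_{1:K}$ collect the states at distinct times that include all measurement times. Its error covariance satisfies
$$\log\det\Sigma(\hat x_{1:K})=\log\det\operatorname{Cov}(x_{1:K})-\mathcal I(\mathbf t).$$
Maximizing $\mathcal I$ therefore minimizes the metric of [1].

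## III. Main Results

Assumption 1 is in force throughout.

### A. Optimality at High Rates

**Theorem 1.** *There is $h_0=h_0(A,F,C,R)>0$ such that the following hold for each $h\in(0,h_0]$.*

1. *There is $\kappa<\infty$ such that, for all $N\ge2$ and all schedules $\mathbf t$,*
$$\mathcal I(\mathbf t)\le\mathcal I(\mathbf t^{\rm per})+\kappa\log N .$$
2. *If $P_h$ is the steady-state prediction covariance of the Kalman filter with period $h$, then*
$$\lim_{N\to\infty}\frac1N\max_{\mathbf t}\mathcal I(\mathbf t)=\log\det(I+R^{-1}CP_hC^\top).$$

**Remark 2 (Exactness).** The period $h$ is fixed while $N$ grows. Thus one algebraic Riccati equation gives the exact long-run optimum over all schedules. The logarithmic term accounts for the two ends of the horizon.

**Theorem 2.** *Suppose that $A$ is Hurwitz and that, for some $c>0$,*
$$S(\omega)\succeq c(1+\omega^2)^{-p}I\qquad\text{for all }\omega\in\mathbb R. \tag{2}$$
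*For each $\beta_0\ge2$ there is $h_1>0$ with the following property. For each $h\in(0,h_1]$ there is $\kappa<\infty$ such that*
$$\mathcal E(\mathbf t)\ge\mathcal E(\mathbf t^{\rm per})-\kappa$$
*for all $N$ and all schedules with at most $\beta_0$ measurements in any closed interval of length $h$.*

**Remark 3.** For Hurwitz $A$, condition (2) holds if $FF^\top\succ0$ and $C$ has full row rank. It also holds for a scalar sensor whenever $S$ has no real zero.

### B. Reversible Systems and Round Robin

Let $A$ be Hurwitz, with stationary state covariance $\Pi$. The system is *time-reversible* if $A\Pi$ is symmetric. Stable diffusion networks with $A=A^\top$ and $F=I$ are examples.

**Theorem 3.** *For a stable time-reversible system, both conclusions of Theorem 1 hold for every $h>0$ and every $R\succ0$.*

Now take $m$ uncorrelated copies of the system and its sensor. At each time $k\delta$, $k=1,\dots,K$, one copy may be measured. This is the problem of [1] with $r_k=1$. Round robin measures each copy with period $h=m\delta$.

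**Corollary 1.** *Fix $m$ and $\delta$, and let $K$ range over the multiples of $m$.*

1. *If $m\delta\le h_0$, or if the system is stable and time-reversible, round robin is within $O(\log K)$ of the minimum of $\log\det\Sigma(\hat x_{1:K})$.*
2. *Under the assumptions of Theorem 2, with $\beta_0=m+1$ and $m\delta\le h_1$, round robin is within $O(1)$ of the minimum integrated square error.*

In comparison, the $1/2$-approximation of [1] permits a gap linear in $K$.

### C. Limits on Periodic Sampling

**Theorem 4.** *For every $n\ge2$, $h>0$ and $\gamma<\sqrt n$, there are a stable $n$-dimensional system with $FF^\top\succ0$, a scalar sensor, and schedules $\mathbf t$, one for each $N$, such that*
$$\lim_{N\to\infty}\mathcal I(\mathbf t)/\mathcal I(\mathbf t^{\rm per})>\gamma .$$

Hence Theorem 1 needs a rate condition already for $n=2$, and Theorem 3 does not extend to all stable systems.

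## IV. Future Work

Our proof gives no practical value for $h_0$. We do not know whether periodic sampling is optimal at every rate for systems with real poles and no zeros, or whether Theorem 2 needs its density restriction. We also do not treat causal filtering errors or the interleaving of different sensors on one system.

## Appendix A. Reduction to a Circle

We normalize $R=I$ and take all variables to be Gaussian. Put $\alpha=\sum_\lambda\max(\operatorname{Re}\lambda,0)$, summing over the eigenvalues of $A$ with multiplicity. Define
$$z(t)=\int_0^te^{A(t-u)}Fw(u)\,du,\qquad z^{\rm b}(t)=z(t)-\mathbb E[z(t)\mid z(T)].$$
We call $z^{\rm b}$ the *bridge*.

Let $\theta\in[0,2\pi)$ be such that $e^{i\theta}$ is not an eigenvalue of $e^{AT}$. Drive (1) with circular complex noise and impose $x^\theta(T)=e^{i\theta}x^\theta(0)$. The solution is
$$x^\theta(t)=e^{At}(e^{i\theta}I-e^{AT})^{-1}z(T)+z(t)=\frac1{\sqrt T}\sum_{\omega\in(\theta+2\pi\mathbb Z)/T}H(\omega)w_\omega e^{i\omega t},$$
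where the $w_\omega$ are independent and standard. Superscripts ${\rm b}$ and $\theta$ on $\mathcal I$ and $\mathcal E$ refer to these two processes.

**Lemma 1.** *For $T\ge2$ and any schedule of at most $N$ points in $[0,T]$,*
$$\mathcal I^{\rm b}\le\mathcal I^\theta,\qquad \mathcal I\le\mathcal I^{\rm b}+2\alpha T+O(\log(NT)).$$
*If $A$ is Hurwitz, then $\mathcal E-\mathcal E^{\rm b}$ and $\mathcal E^0-\mathcal E^{\rm b}$ are $O(1)$. The constants do not depend on the schedule.*

*Proof.* The process $x^\theta$ is the bridge plus an independent linear function of $z(T)$. This gives the first inequality.

Similarly, $x(u)=z^{\rm b}(u)+L(u)(x(0),x(T))$, with independent summands. Here $L(\cdot)(a,b)$ is the minimum-energy trajectory from $a$ to $b$. Its energy is $O(|a|^2+|b|^2)$, since we can steer $a$ to zero, and zero to $b$, in unit time each. Integrating the unstable modes backward from $b$, and the others forward from $a$, gives $\|L(u)\|\le T^{O(1)}$. Therefore
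$$\mathcal I-\mathcal I^{\rm b}\le\log\det\big(I+NT^{O(1)}\operatorname{Cov}(x(0),x(T))\big).$$
In Jordan coordinates, a component of $x(T)$ with eigenvalue $\lambda$ has variance at most $T^{O(1)}e^{2T\max(\operatorname{Re}\lambda,0)}$. Hadamard's inequality gives the second claim.

Finally, revealing the end states lowers the error covariance operator on $L^2[0,T]$ by a positive operator of rank at most $2n$. That operator is dominated by the prior covariance operator. For Hurwitz $A$, the norm of the latter is bounded uniformly in $T$. ∎

*Notation.* Put $\tau_j=t_j/h$, $\Xi=(\theta+2\pi\mathbb Z)/N$ and $s(\xi)=S(\xi/h)/h$. Define
$$E_\xi=N^{-1/2}(e^{i\xi\tau_j})_{j=1}^N\otimes I_d .$$
For a Hermitian matrix function $b$, called a *symbol*, put
$$G[b]=\sum_{\xi\in\Xi}E_\xi b(\xi)E_\xi^*,\qquad b^\circ(\xi)=\sum_{l\in\mathbb Z}b(\xi+2\pi l).$$
Then $\mathcal I^\theta=\log\det(I+G[s])$. We write $\Delta Q$ for the value of a quantity $Q$ at $\mathbf t$ minus its value at $\mathbf t^{\rm per}$.

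For $\mathbf t^{\rm per}$, the $E_\xi$ with $\xi\in\Xi\cap[-\pi,\pi)$ form an orthonormal block basis, and $G[b]E_\xi=E_\xi b^\circ(\xi)$. Consequently,
$$\frac1{2\pi}\int_0^{2\pi}\mathcal I^\theta(\mathbf t^{\rm per})\,d\theta=NJ,\qquad J:=\frac1{2\pi}\int_0^{2\pi}\log\det(I+s^\circ(\xi))\,d\xi. \tag{3}$$

**Lemma 2.** *If $(e^{Ah},C)$ is detectable, then*
$$\mathcal I(\mathbf t^{\rm per})=N\log\det(I+CP_hC^\top)+O(1)=N(J+2\alpha h)+O(1).$$

*Proof.* The sampled process noise has covariance $Q_h\succ0$, so the Riccati recursion converges exponentially to $P_h$ [13]. Since $\mathcal I$ is the sum of the log-determinants of the innovation covariances, the first equality follows.

Taking $N=1$ in the two formulas for $x^\theta$ shows that
$$s^\circ(\xi)=C(e^{i\xi}I-e^{Ah})^{-1}Q_h(e^{i\xi}I-e^{Ah})^{-*}C^\top .$$
The innovations factorization [13] gives $I+s^\circ=\Psi(I+CP_hC^\top)\Psi^*$. Here $\det\Psi$ is the characteristic polynomial of the stable filter matrix divided by that of $e^{Ah}$, both evaluated at $e^{i\xi}$. By Jensen's formula, the mean of $\log|\det\Psi|^2$ is $-2\alpha h$. ∎

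## Appendix B. Estimates in Terms of the Defect

*Notation.* Extend $\tau_{j+N}=\tau_j+N$. Let $\beta$ be the largest number of these points in a closed unit interval. Sums over $q$ run through $2\pi\mathbb Z/N$. We use $\hat k(q)=\int k(t)e^{-iqt}dt$ and
$$\mu(q)=\frac1N\sum_{j=1}^Ne^{-iq\tau_j},\qquad \langle k\rangle=\frac1N\sum_{j=1}^N\sum_{l\in\mathbb Z\setminus\{j\}}k(\tau_j-\tau_l).$$

Let $\varphi(t)=(\sin\pi t/\pi t)^2$, so that $\hat\varphi(q)=(1-|q|/2\pi)_+$. Put $g(t)=\varphi(t)/(1+t^2)$. The *defect* of the schedule is
$$D=\langle g\rangle+\sum_{q\ne0}\hat\varphi(q)^3|\mu(q)|^2 .$$
It is nonnegative and vanishes for $\mathbf t^{\rm per}$. In this appendix, the constants hidden in $\lesssim$ depend only on $d$ and $p$.

For a symbol $b$, define
$$u_j[b]=\sum_qb(q)\mu(q)e^{iq\tau_j}-b^\circ(0),$$
$$U[b]=\frac1N\sum_{j=1}^Nu_j[b]=\sum_qb(q)|\mu(q)|^2-b^\circ(0).$$

Suppose that $r$ and $\hat r$ are continuous and decay quadratically, and that $r$ vanishes at the nonzero integers. Poisson summation gives $u_j[\hat r]=\sum_{l\ne j}r(\tau_j-\tau_l)$. If also $b=\hat r$ for $|q|\ge2\pi$, then
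$$U[b]=\langle r\rangle+\sum_{q\ne0}(b-\hat r)(q)\,|\mu(q)|^2. \tag{4}$$

### A. A Lower Bound

**Lemma 3.** *There is $M=M(p)\ge1$ such that $\psi(q)=\min(q^{-2p},M)$ satisfies $U[\psi]\gtrsim D$.*

*Proof.* Let $V$ be a random variable with density $\hat\varphi/2\pi$. Define a measure on $(0,\infty)$ and a function by
$$\nu(dy)=\frac{y^{2p-1}\,dy}{(2p-1)!\;\mathbb Ee^{yV}},\qquad r(t)=\varphi(t)\int\frac{y}{\pi(y^2+t^2)}\,\nu(dy).$$
The density of $\nu$ decays exponentially, and $\int y^{-1}\nu(dy)<\infty$. Hence $r$ is continuous and $g\lesssim r\lesssim g$. Its transform
$$\hat r(q)=\int\mathbb Ee^{-y|q-V|}\,\nu(dy)$$
is even and bounded.

For $q>0$ we have $q^{-2p}=\int\mathbb Ee^{y(V-q)}\nu(dy)$. Therefore
$$q^{-2p}-\hat r(q)=\int2\,\mathbb E\sinh\big(y(V-q)_+\big)\,\nu(dy)\gtrsim\mathbb E(V-q)_+\gtrsim\hat\varphi(q)^3,$$
and the left side is zero for $q\ge2\pi$. Choose $M=1+\sup\hat r$ and apply (4). ∎

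### B. Upper Bounds

Call a symbol *admissible* if $b=b_1+\hat k$, where:

- $b_1$ is bounded and supported in $[-2,2]$;
- $k$ is continuous and is $C^2$ away from zero, and $\hat k(q)=O(q^{-2})$;
- the following quantity is finite:
$$\sup|b_1|+\sup|k|+\sup_{|t|\ge1/2}t^6\big(|k|+|k'|+|k''|\big)(t).$$

Let $\|b\|_*$ be the infimum of this quantity over all such decompositions. No smoothness is required of $b_1$. By integration by parts, a smooth symbol with $|b^{(l)}(q)|\le c_l(1+|q|)^{-2-l}$ for all $l$ is admissible, with norm controlled by finitely many $c_l$.

Fix a smooth function $\rho$ with $0\le\rho\le1$, support in $[-4,4]$, and $\rho^\circ=1$. Put $b^\flat=\rho b^\circ$ and $b_\xi=b(\xi+\cdot)$. Note that $\sup|b^\circ|\lesssim\|b\|_*$.

**Lemma 4.** *For admissible $b$ and $|\xi|\le4$:*

(a) $|U[b_\xi]|\lesssim\|b\|_*D$;

(b) $N^{-1}\sum_j|u_j[b_\xi]|^2\lesssim\beta\|b\|_*^2D$;

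(c) $\|G[b]\|\lesssim\beta\|b\|_*$ *and* $\|G[b-b^\flat]\|_{\rm F}^2\lesssim N\|b\|_*^2D$.

*Proof.* We work entrywise and normalize $\|b\|_*=1$.

*Step 1: low frequencies.* By Poisson summation, $G[\hat\varphi]$ and $G[\hat k]$ have absolute row sums $O(\beta)$. Since $\hat\varphi\gtrsim1$ on $[-6,6]$, we obtain, for every $\theta$,
$$\Big\|\sum_{\xi\in\Xi\cap[-6,6]}E_\xi E_\xi^*\Big\|\lesssim\beta,\qquad\sum_{0<|q|\le6}|\mu(q)|^2\lesssim D. \tag{5}$$
This proves the first bound in (c). It also proves (a) and (b) with $b_\xi$ replaced by any bounded function supported in $[-6,6]$, such as $b_1(\xi+\cdot)$.

Shifting $\hat k$ by $\xi$ multiplies $k$ by $e^{-i\xi t}$, which changes its norm by a bounded factor. For (a) and (b), it therefore remains to treat $b=\hat k$ and $\xi=0$.

*Step 2: proof of (a).* Since $|\mu|^2$ is even, we may assume that $k$ is even. Put $\eta=\sum_{l\ge1}\big(k(l)a_l+k'(l)\tilde a_l\big)$, where
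$$a_l(t)=\varphi(t-l)+\varphi(t+l)-2\varphi(t)=\varphi(t)\frac{6t^2l^2-2l^4}{(t^2-l^2)^2},$$
$$\tilde a_l(t)=(t-l)\varphi(t-l)-(t+l)\varphi(t+l)-2l\varphi(t)=\varphi(t)\frac{2l^3}{t^2-l^2}.$$
Then $\eta$ matches the value and the derivative of $k$ at every nonzero integer.

With $y=(2\pi-|q|)_+$, the transforms of $a_l$ and $\tilde a_l$ are $y(\cos ly-1)/\pi$ and $(\sin ly-ly)/\pi$. Hence $|\hat\eta|\lesssim\hat\varphi^3$.

We next show that $|k-\eta|\lesssim g$. If $\big||t|-l\big|\ge1/2$, then $|a_l(t)|+|\tilde a_l(t)|\lesssim l^4g(t)$, so these terms of $\eta$ sum to $O(g(t))$. Two cases remain.

- For $|t|\le1/2$, we have $|k|\lesssim1\lesssim g$.
- For $\big||t|-l\big|\le1/2$ with $l\ge1$, the function $k-k(l)a_l-k'(l)\tilde a_l$ has a double zero at $\pm l$ and second derivative $O(l^{-5})$. It is therefore $O(g)$.

Applying (4) with $r=k-\eta$ proves (a).

*Step 3: proof of (b) and (c).* Write $\rho=\hat\zeta$, so that $\zeta(l)=\mathbf 1_{l=0}$ on the integers. The inverse transform of $b-b^\flat$ is
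$$r(t)=k(t)-\sum_{l\in\mathbb Z}k(l)\zeta(t-l).$$
This also holds when $b_1\ne0$, because $b_1^\flat=b_1$. The function $r$ is bounded and vanishes at all integers, and $|r'(t)|\lesssim t^{-6}$ for $|t|\ge1/2$. Thus $|r(t)|\lesssim\sqrt{g(t)}/(1+|t|)$.

By Cauchy–Schwarz,
$$|u_j[\hat r]|^2\lesssim\beta\sum_{l\ne j}g(\tau_j-\tau_l).$$
Step 1 covers $b^\flat$, so (b) follows.

Finally, the $(j,l)$ entry of $G[\hat r]$ has modulus at most $\sum_{m\in\mathbb Z}|r(\tau_j-\tau_l+mN)|$. Cauchy–Schwarz and $r(0)=0$ give the second bound in (c). ∎

For $\xi\in\Xi\cap[-4,4]$, put $Z_\xi[b]=G[b]E_\xi-E_\xi b^\circ(\xi)$. Its $j$th block is $N^{-1/2}e^{i\xi\tau_j}u_j[b_\xi]$. Lemma 4 therefore gives
$$E_\xi^*Z_\xi[b]=U[b_\xi]=O(\|b\|_*D),\qquad\|Z_\xi[b]\|^2\lesssim\beta\|b\|_*^2D. \tag{6}$$

**Lemma 5.** *Let $f\succeq0$ be admissible with $\beta\|f\|_*\le1$, and let $W=(I+G[f])^{-1}$.*

(a) *For $\xi\in\Xi\cap[-4,4]$,*
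$$\Delta(E_\xi^*WE_\xi)=-U[f_\xi]+O(\beta\|f\|_*^2D).$$

(b) *For admissible $b$ and $\tilde b$,*
$$\big|\Delta\operatorname{tr}(G[b]\,W\,G[\tilde b])\big|\lesssim N\|b\|_*\|\tilde b\|_*D.$$

*Proof.* Write $E=E_\xi$, $Z=Z_\xi[f]$ and $L=I+f^\circ(\xi)$. From $(I+G[f])E=EL+Z$ we get $WE=(E-WZ)L^{-1}$. Using this identity twice gives
$$E^*WE=L^{-1}-L^{-1}(E^*Z-Z^*WZ)L^{-1}.$$
Since $L=I+O(\|f\|_*)$ and $\|W\|\le1$, part (a) follows from (6).

The same identity gives $Z^*WE=(Z^*E-Z^*WZ)L^{-1}=O(D)$ and
$$E^*WG[b]E=L^{-1}\big(b^\circ(\xi)+E^*Z_\xi[b]-Z^*WE\,b^\circ(\xi)-Z^*WZ_\xi[b]\big).$$
Hence, by (6),
$$\Delta(E_\xi^*WG[b]E_\xi)=O(\|b\|_*D). \tag{7}$$

Split the trace in (b) as
$$\operatorname{tr}(G[b^\flat]WG[\tilde b])+\operatorname{tr}(G[b-b^\flat]WG[\tilde b^\flat])+\operatorname{tr}(G[b-b^\flat]WG[\tilde b-\tilde b^\flat]).$$
Expand $G[b^\flat]$ in the first term and $G[\tilde b^\flat]$ in the second. Each expansion has $O(N)$ frequencies, all in $[-4,4]$. To each we apply (7) or its adjoint, using $\|b-b^\flat\|_*\lesssim\|b\|_*$. The third term vanishes for $\mathbf t^{\rm per}$ and is bounded by Lemma 4(c). ∎

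## Appendix C. Proof of Theorem 1

We split the spectrum, identify the dominant term, and show that an optimal schedule is not too crowded.

*Notation.* Put
$$\sigma=h^{2p-1},\qquad\varepsilon=\sigma^{1/(2p)},\qquad\xi_0=\sqrt{h\varepsilon}.$$
As $h\to0$, we have $h\ll\xi_0\ll\varepsilon\ll1$ and $\sigma\ll\varepsilon$. We assume $N\ge1/\xi_0$ and $T\ge2$. Implied constants may now depend on the system. All estimates on the circle, including $o(1)$ as $h\to0$, are uniform in $N$, $\theta$ and $\mathbf t$.

### A. Splitting the Spectrum

For large $|\omega|$, we have $S(\omega)=\omega^{-2p}\Lambda(1/\omega)$. Here $\Lambda$ is analytic near zero, and $\Lambda_0=\Lambda(0)$ is nonzero and positive semidefinite. With $M$ and $\psi$ from Lemma 3, define
$$f(\xi)=\mathbf 1_{|\xi|>\xi_0}\min(1,M\xi^{2p})\,s(\xi),\qquad\ell=s-f.$$
Both symbols are positive semidefinite, and $\ell$ is supported in $[-1,1]$. For small $h$,
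$$f/\sigma=\psi\Lambda_0-M\Lambda_0\mathbf 1_{|\xi|\le\xi_0}+\tilde f,\qquad\|\tilde f\|_*=o(1). \tag{8}$$
Indeed, $\tilde f=\psi\,(\Lambda(h/\xi)-\Lambda_0)\mathbf 1_{|\xi|>\xi_0}$. It is $O(h/\xi_0)$ everywhere, and its $l$th derivative is $O(h|\xi|^{-2p-l})$ for $|\xi|>1$.

In particular, $\|f\|_*\lesssim\sigma$. From now on, $W=(I+G[f])^{-1}$.

### B. The Dominant Term

**Lemma 6.** *Suppose $\beta\lesssim1/\varepsilon$. For $\xi\in\Xi\cap[-2,2]$, let $\Gamma_\xi\succeq0$ satisfy*
$$\|\Gamma_\xi\|\lesssim\min(1,\varepsilon^2/\xi^2),\qquad\operatorname{tr}(\Gamma_\xi\Lambda_0)\gtrsim1\quad\text{for }\varepsilon\le\xi\le2\varepsilon .$$
*Then there is $c>0$ such that, for small $h$,*
$$\sum_\xi\operatorname{tr}\big(\Gamma_\xi\,\Delta(E_\xi^*WE_\xi)\big)\le-cN\sigma\varepsilon D .$$

*Proof.* The hypotheses give
$$\sum\|\Gamma_\xi\|\lesssim N\varepsilon,\qquad\sum|\xi|\,\|\Gamma_\xi\|=o(N\varepsilon),\qquad\sum\operatorname{tr}(\Gamma_\xi\Lambda_0)\gtrsim N\varepsilon .$$
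Since $\beta\sigma=o(1)$, Lemma 5(a) reduces the claim to
$$\sum_\xi\operatorname{tr}(\Gamma_\xi U[f_\xi/\sigma])\gtrsim N\varepsilon D.$$
We treat the three terms of (8) in turn.

For $|\xi|\le1/2$, we have $\|\psi_\xi-\psi\|_*\lesssim|\xi|$. To see this, split $\psi$ into a Lipschitz part supported in $[-3/2,3/2]$ and a smooth part. The shift multiplies the rapidly decaying kernel of the smooth part by $e^{-i\xi t}$.

Lemmas 3 and 4(a) now give $U[\psi_\xi]\ge(c_1-c_2|\xi|)D$ for all $|\xi|\le2$, with $c_1>0$. The first term therefore contributes $\gtrsim N\varepsilon D$.

The contribution of the second term has absolute value at most a constant times
$$\sum_{0<|q|\le3}|\mu(q)|^2\;\#\{\xi\in\Xi:|\xi+q|\le\xi_0\}\lesssim N\xi_0D=o(N\varepsilon)D .$$
The third term contributes $o(N\varepsilon)D$ by Lemma 4(a). ∎

### C. Crowding of an Optimal Schedule

**Lemma 7.** *For small $h$, every maximizer of $\mathcal I^\theta$ has $\beta\lesssim1/\varepsilon$.*

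*Proof.* Let $P(t)$ be the covariance of $Cx^\theta(t)$ given all measurements. Removing measurement $j$ lowers $\mathcal I^\theta$ by $-\log\det(I-P(t_j))$. Reinserting it at time $t$ raises $\mathcal I^\theta$ by at least $\log(1+\operatorname{tr}P(t))$. At a maximizer, for all $j$ and $t$,
$$1-\operatorname{tr}P(t_j)\le\det(I-P(t_j))\le\frac1{1+\operatorname{tr}P(t)} .$$

Apply Parseval's identity, and condition each Fourier coefficient on all the others. This gives
$$\frac1T\int_0^T\operatorname{tr}P(t)\,dt\ge\frac1N\sum_{\xi\in\Xi}\operatorname{tr}\big(s(I+s)^{-1}\big)(\xi)\gtrsim\varepsilon .$$
The last bound uses $s(\xi)=(\varepsilon/\xi)^{2p}\Lambda_0+o(1)$ on $[\varepsilon,2\varepsilon]$. Hence $\operatorname{tr}P(t_j)\gtrsim\varepsilon$ for every $j$.

Now take $\beta$ measurements in an interval $[u,u+h]$. On this interval, $Cx^\theta(t)$ differs from $Ce^{A(t-u)}x^\theta(u)$ by a vector of mean square $O(h)$. Let $Q$ be the covariance of these $\beta$ noiseless outputs. Its eigenvalues after the largest $n$ sum to $O(\beta h)$. Discarding the other measurements only increases $P$, so, summing over these $\beta$ points,
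$$\beta\varepsilon\lesssim\sum_j\operatorname{tr}P(t_j)\le\operatorname{tr}\big(Q(I+Q)^{-1}\big)\le n+O(\beta h).$$
Since $h=o(\varepsilon)$, the lemma follows. ∎

### D. Completion of the Proof

By compactness, $\mathcal I^\theta$ has a maximizer $\mathbf t$, and Lemma 7 applies to it.

Let $\Phi$ have block columns $E_\xi$ for $\xi\in\Xi\cap[-1,1]$, and put $X=\Phi^*W\Phi$. Regard $\ell$ as a block diagonal matrix on these frequencies. Then
$$\mathcal I^\theta=\log\det(I+G[f])+\log\det(I+\ell^{1/2}X\ell^{1/2}). \tag{9}$$

For the first term, use
$$\log(1+y)=y-\int_0^1\frac{uy^2}{1+uy}\,du .$$
The trace of $G[f]$ does not depend on the schedule. Lemma 5(b), applied with $uf$ in place of $f$ and with $b=\tilde b=f$, gives
$$\big|\Delta\log\det(I+G[f])\big|\lesssim N\sigma^2D .$$

The second term of (9) is concave in $X$, with gradient
$$\Gamma(X)=\ell^{1/2}(I+\ell^{1/2}X\ell^{1/2})^{-1}\ell^{1/2}. \tag{10}$$
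For $\mathbf t^{\rm per}$, the matrix $X$ equals $X_0=\operatorname{diag}\big((I+f^\circ(\xi))^{-1}\big)$. Thus $\Gamma_0=\Gamma(X_0)$ is block diagonal. For small $h$, its blocks satisfy
$$\ell(\xi)(I+\ell(\xi))^{-1}\preceq\Gamma_\xi\preceq2I,\qquad\Gamma_\xi\preceq s(\xi).$$
On $[\varepsilon,2\varepsilon]$ we have $\ell(\xi)=(\varepsilon/\xi)^{2p}\Lambda_0+o(1)$. These blocks therefore meet the hypotheses of Lemma 6, with $\Gamma_\xi=0$ for $|\xi|>1$.

By concavity and Lemma 6, for small $h$,
$$\Delta\mathcal I^\theta\le O(N\sigma^2D)+\operatorname{tr}\big(\Gamma_0(X-X_0)\big)\le N\sigma D\,\big(O(\sigma)-c\varepsilon\big)\le0 .$$
So $\mathbf t^{\rm per}$ maximizes $\mathcal I^\theta$, for all but the finitely many excluded values of $\theta$.

Average the inequality $\mathcal I^{\rm b}\le\mathcal I^\theta$ over $\theta$ and use (3). For every schedule, we obtain
$$\mathcal I^{\rm b}(\mathbf t)\le NJ. \tag{11}$$

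For small $h$, the pair $(e^{Ah},C)$ is observable. Lemmas 1 and 2 now give both parts of the theorem. For fixed $h$, only finitely many $N$ were excluded, and these are absorbed in $\kappa$. ∎

## Appendix D. Proof of Theorem 2

We keep the notation of Appendix C and set $\theta=0$. On the circle $\beta\le2\beta_0$, and constants may depend on $\beta_0$. By Lemma 1, it suffices to show $\Delta\mathcal E^0\ge0$.

Put $v(\xi)=h^{-3}\,C(HH^*)^2(\xi/h)\,C^\top$. Estimating each Fourier coefficient of $x^0$ gives
$$\mathcal E^0=\text{const}-h^2\operatorname{tr}\big((I+G[s])^{-1}G[v]\big). \tag{12}$$
Fix a smooth $\chi$ with values in $[0,1]$, equal to zero on $[-1,1]$ and to one outside $[-3/2,3/2]$. We split $v=(1-\chi)v+\chi v$ in the trace.

*Low frequencies.* For $|\xi|\le2$, we have $G[s]\succeq G[f]+E_\xi\ell(\xi)E_\xi^*$. Hence
$$E_\xi^*(I+G[s])^{-1}E_\xi\preceq\big((E_\xi^*WE_\xi)^{-1}+\ell(\xi)\big)^{-1},$$
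with equality for $\mathbf t^{\rm per}$. The right side is operator concave in $E_\xi^*WE_\xi$.

Linearize it at the periodic value $L^{-1}$, where $L=I+f^\circ(\xi)$. The change in the low-frequency part of the trace is then at most
$$\varepsilon^{-2}\sum_\xi\operatorname{tr}\big(\Gamma'_\xi\,\Delta(E_\xi^*WE_\xi)\big),\qquad\Gamma'_\xi=\varepsilon^2(1-\chi)\,L(L+\ell)^{-1}v\,(L+\ell)^{-1}L .$$

We check the hypotheses of Lemma 6. Put $y=(h^2+\xi^2)/\varepsilon^2$. Since $A$ is Hurwitz, $\varepsilon^2\|v\|\lesssim y^{-p-1}$. By (2), $L+\ell\succeq I+s\gtrsim(1+y^{-p})I$. Therefore
$$\|\Gamma'_\xi\|\lesssim\frac{y^{p-1}}{(1+y^p)^2}\lesssim\min(1,\varepsilon^2/\xi^2).$$

Put $B=CA^{p-1}F$. On $[\varepsilon,2\varepsilon]$,
$$\varepsilon^2v=(\varepsilon/\xi)^{2p+2}BF^\top FB^\top+o(1).$$
Condition (2) gives $\Lambda_0=BB^\top\succ0$. The range of $B^\top$ lies in that of $F^\top$, so $BF^\top FB^\top\succ0$ as well. Thus $\Gamma'_\xi\gtrsim I$ on this interval.

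By Lemma 6, the change in the low-frequency part is at most $-cN\sigma D/\varepsilon$.

*High frequencies.* We have $\|\chi v\|_*\lesssim\sigma$. Put $Y=\Phi^*WG[\chi v]W\Phi\succeq0$. By (10) and the matrix inversion lemma, the high-frequency part equals
$$\operatorname{tr}G[\chi v]-\operatorname{tr}(G[f]WG[\chi v])-\operatorname{tr}(\Gamma(X)Y).$$
The first term does not depend on the schedule. The second changes by $O(N\sigma^2D)$, by Lemma 5(b).

For the third, let $Q$ be either $W$ or $G[\chi v]/\sigma$. Let $Q_\xi$ be the periodic value of $E_\xi^*QE_\xi$. Lemma 4(c), (6) and the proof of Lemma 5 give
$$\|Q\|\lesssim1,\qquad QE_\xi=E_\xi Q_\xi+O(\sqrt D),\qquad E_\xi^*QE_\xi=Q_\xi+O(D).$$
Expanding the product shows that the same estimates hold for $WG[\chi v]W/\sigma$. By (5), we also have $\|\Phi\|\lesssim1$ and $\Delta(\Phi^*E_\xi)=O(\sqrt D)$.

It follows that $\Delta X$ and $\Delta Y/\sigma$ have block columns of norm $O(\sqrt D)$ and diagonal blocks of norm $O(D)$. There are $O(N)$ columns. The periodic value $Y_0$ is block diagonal, with norm $O(\sigma)$.

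Operator convexity of the inverse gives $\Gamma(X)\succeq\Gamma_0-\Gamma_0\,\Delta X\,\Gamma_0$. Therefore
$$\Delta\operatorname{tr}(\Gamma(X)Y)\ge\operatorname{tr}(\Gamma_0\Delta Y)-\operatorname{tr}(\Gamma_0\Delta X\,\Gamma_0Y_0)-\operatorname{tr}(\Gamma_0\Delta X\,\Gamma_0\Delta Y).$$
The first two traces involve only diagonal blocks, and the last is bounded through Frobenius norms. Each is $O(N\sigma D)$.

*Conclusion.* The change in the trace in (12) is at most $N\sigma D\,(O(1)-c/\varepsilon)$, which is nonpositive for small $h$. ∎

## Appendix E. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Choose coordinates with $\Pi=I$. Then $A$ is symmetric and negative definite. For $\theta=0$, the output covariance at lag $u\in[0,T]$ is
$$k_T(u)=C\big(e^{Au}+e^{A(T-u)}\big)(I-e^{AT})^{-1}C^\top .$$
This function is convex in the positive semidefinite order.

Put $V=\sinh(-Ah)^{1/2}C^\top$ and $Q=\cosh(Ah)+VV^\top\succ I$. Summing a geometric series gives $s^\circ(\xi)=V^\top(\cosh(Ah)-I\cos\xi)^{-1}V$. Hence
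$$(I+s^\circ(\xi))^{-1}=I-\sum_{r\ge0}(\cos\xi)^r\,V^\top Q^{-r-1}V .$$
The circulant matrix with symbol $\cos\xi$ has nonnegative entries. Thus, for $\mathbf t^{\rm per}$, the block circulant matrix $(I+G[s])^{-1}$ has off-diagonal blocks $W_l\preceq0$, for $1\le l<N$.

Sort the measurement times and extend them by $t_{j+N}=t_j+T$. Concavity of $\log\det$ gives
$$\Delta\mathcal I^0\le\sum_{l=1}^{N-1}\operatorname{tr}\Big(W_l\sum_{j=1}^N\big[k_T(t_{j+l}-t_j)-k_T(lh)\big]\Big).$$
For each $l$, the lags $t_{j+l}-t_j$ lie in $[0,T]$ and have mean $lh$. By Jensen's inequality, the inner sum is positive semidefinite. So $\Delta\mathcal I^0\le0$.

Finally, $\mathcal I^0(\mathbf t^{\rm per})/N$ is a Riemann sum for the smooth integrand defining $J$. Hence (11) holds up to $O(1)$. Lemmas 1 and 2 complete the proof, since stability implies detectability. ∎

*Proof of Corollary 1.* Place the measurement times of the $m$ copies in $m$ consecutive intervals of length $K\delta$. This gives one schedule of $K$ points in $[0,Kh]$.

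Conditioning the long bridge on its values at the junctions produces $m$ independent short bridges, and it can only lower $\mathcal I^{\rm b}$. By (11), or its version in the preceding proof, the values of $\mathcal I^{\rm b}$ for the copies sum to at most $KJ+O(1)$.

By Lemma 1, their values of $\mathcal I$ sum to at most $K(J+2\alpha h)+O(\log K)$. By Lemma 2, round robin attains $K(J+2\alpha h)+O(1)$, since its time offsets affect only the initial covariances. Remark 1 gives part 1.

For part 2, the concatenated times are distinct multiples of $\delta$. Theorem 2 therefore applies with $\beta_0=m+1$. Conditioning on the junction states changes $\mathcal E$ by $O(1)$, by the rank argument in Lemma 1. The time offsets of round robin also change it by $O(1)$. ∎

## Appendix F. Proof of Theorem 4

Let $\Omega$ be real and skew-symmetric, with eigenvalues
$$i\omega_l,\qquad\omega_l=\frac{2\pi}h\Big(l-\frac{n-1}2\Big),\qquad l=0,\dots,n-1 .$$
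For $a>0$, take $A=-aI+\Omega$, $F=\sqrt{2a}\,I$, $\operatorname{Cov}x(0)=I$ and $R=1$. Choose a real row $C$ whose component along each unit eigenvector of $\Omega$ has squared modulus $1/n$. Assumption 1 holds, and the output covariance at lag $t$ is
$$e^{-a|t|}\,\frac1n\sum_le^{i\omega_lt}=e^{-a|t|}\frac{\sin(n\pi t/h)}{n\sin(\pi t/h)} .$$
The last fraction equals $\pm1$ on $h\mathbb Z$ and vanishes at the other multiples of $h/n$.

Up to signs, $\mathbf t^{\rm per}$ therefore observes one Ornstein–Uhlenbeck process of unit variance at spacing $h$. The schedule
$$t_{j+1}=\Big(j+\frac{j\bmod n}{n}\Big)h,\qquad j=0,\dots,N-1,$$
observes $n$ independent such processes, each at spacing $nh$.

At spacing $u$, the scalar Riccati equation has solution $P=\sqrt{1-e^{-2au}}$. Hence
$$\lim_{N\to\infty}\frac{\mathcal I(\mathbf t)}{\mathcal I(\mathbf t^{\rm per})}=\frac{\log\big(1+\sqrt{1-e^{-2anh}}\big)}{\log\big(1+\sqrt{1-e^{-2ah}}\big)} .$$
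This ratio tends to $\sqrt n$ as $a\to0$. ∎
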